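# Optimism and Tractability in Assortment Selection Characterize the Multinomial Logit

Claude

*Autonomous unpublished manuscript*

## Abstract

We study assortment selection under the classical random utility model, in which a user adds i.i.d. noise to the utility of each alternative and takes the best one. Gumbel noise gives the multinomial logit (MNL) model. Efficient bandit algorithms for MNL rest on two facts: overestimating utilities never lowers the optimal revenue, and the optimal assortment can be found in polynomial time. We show that each fact characterizes MNL. For every other continuous noise law, making an item more attractive can lower the optimal revenue, and plugging in item-wise upper confidence bounds gives linear regret. For every other log-concave law, and more generally every other law with a regular density and tail, assortment optimization is NP-hard given access to the choice probabilities, even without a capacity constraint. This covers the independent probit and exponomial models. With $N$ items and capacity $K$, no algorithm runs in time $N^{o(K)}$ unless the exponential time hypothesis fails.

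## 1 Introduction

In dynamic assortment selection, an agent repeatedly offers at most $K$ of $N$ items, sees which one the user takes, and earns the revenue of that item. The user's preferences must be learned while selling. The standard efficient methods assign an optimistic utility to each item, and then solve the static assortment problem as if those utilities were true. Upper confidence bound (UCB) methods use the top of a confidence interval [1, 14, 17]. Thompson sampling methods with worst-case guarantees use the largest of several samples [2, 16].

This design was developed for the multinomial logit (MNL) model, where two facts justify it. First, raising utilities cannot lower the optimal revenue, so optimism about each item implies optimism about revenue [16, Lemma 1]. Second, the static problem can be solved in polynomial time [19, 21]. An algorithm can therefore track $N$ items instead of $\binom NK$ assortments. Oh and Iyengar [16] suggest that their optimistic sampling scheme should also be useful beyond MNL.

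In this paper, we ask whether the two facts extend to the closest relatives of MNL. The model arises when the user perturbs each utility by i.i.d. Gumbel noise [15]. Any other noise law gives a model with the same parameters and the same interpretation. Normal noise gives Thurstone's probit model [22], and negated exponential noise gives the exponomial model [3]. We show that neither fact survives a change of the noise law.

(a) The Gumbel laws are the only continuous laws for which the optimal revenue is monotone in the utilities. Under any other law, item-wise UCB has linear regret on a two-item instance, and optimistic sampling with $M$ samples has regret $\Omega(\min\{T,2^M\})$.

(b) Under any non-Gumbel law with a regular density and tail, the static problem encodes Subset Sum. The class contains all log-concave laws and the usual heavy-tailed laws. Under the exponential time hypothesis (ETH), enumerating assortments is optimal up to a constant in the exponent.

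The two results have one cause. Outside MNL, the seller may want a cheap product to be moderately attractive, but not very attractive. An optimistic estimate overshoots this target, and hitting the target with a set of items is a subset-sum problem. The main difficulty is that the noise law is given. A reduction cannot design customer types or nests, and controls only one utility and one revenue per item.

## 2 Related Work

Under MNL, [21] show that a revenue-ordered assortment is optimal when there is no capacity, and [19] solve the capacitated problem in polynomial time. Polynomial algorithms also exist for the standard nested logit model [11] and the Markov chain model [8]. The problem is NP-hard for a mixture of two MNL models [20] and for variants of nested logit [11], and it is hard to approximate for general distributions over rankings [4]. We borrow from [11, 20] the idea of making a subset sum hit the maximizer of a unimodal function. Their reductions rely on closed-form choice probabilities. For the exponomial model, [5] give a fully polynomial-time approximation scheme. We know of no earlier hardness result for a fixed i.i.d. noise law.

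MNL bandits are studied without contexts in [1, 2] and with contexts in [9, 14, 16, 17]. The monotonicity lemma goes back to [1]. [6] call it the monotone-utility property, and show that mixtures of MNL models can violate it. [12] exhibit a related non-monotonicity in multi-item mechanism design.

[15, 23] characterize Gumbel noise through the independence of irrelevant alternatives, and [10] discuss the resulting constancy of diversion ratios under MNL. The Fourier step in our Lemma 1 is Yellott's argument [23]. Those results concern identities between choice probabilities, whereas ours concern the seller's optimization and learning problems.

## 3 Problem Formulation

### 3.1 Notations

For a distribution function $F$, let $\bar F=1-F$ and $F_u(z)=F(z-u)$. If $F$ has a density $f$, let $f_u(z)=f(z-u)$. We write $[n]=\{1,\dots,n\}$ and $y_+=\max\{y,0\}$. In the reduction, $O^*(\cdot)$ hides a factor bounded by a polynomial in the integer $k$, where the polynomial depends only on $F$.

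### 3.2 Random Utility Contextual Bandits

Fix a known continuous noise law $F$. Item $i\in[N]$ has utility $u_i$ and revenue $r_i\in[0,1]$. The outside option has $u_0=r_0=0$. When offered $S$, the user picks the $i\in S\cup\{0\}$ that maximizes $u_i+\epsilon_i$, where $\epsilon_0,\dots,\epsilon_N$ are i.i.d. with law $F$. The choice probabilities, expected revenue and optimal revenue are

$$P_i(S,u)=\int\prod_{j\in (S\cup\{0\})\setminus\{i\}}F_{u_j}\,dF_{u_i},\qquad R(S,u)=\sum_{i\in S}r_iP_i(S,u),\qquad R^*(u)=\max_{|S|\le K}R(S,u).\tag{1}$$

In the bandit problem, the utility at round $t$ is $u_{ti}=o_{ti}+x_{ti}^\top\theta^*$. The offset $o_{ti}$ and the feature $x_{ti}\in\mathbb R^d$ are observed, while $\theta^*$ is unknown. The regret is $\mathcal R(T)=\sum_{t\le T}\mathbb E[R^*(u_t)-R(S_t,u_t)]$.

In the *static problem*, we are given $K$ and rational $u$, $r$ and $\varepsilon>0$. We must find an $\varepsilon$-optimal assortment, that is, a feasible $S$ with $R(S,u)\ge R^*(u)-\varepsilon$. Running time is measured against the bit length of the input, which includes $\log(1/\varepsilon)$.

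We call $F$ *Gumbel* if it is a translate of $\exp(-e^{-\lambda z})$ for some $\lambda>0$. In that case $P_i\propto e^{\lambda u_i}$, and for $\rho>0$,

$$R^*(u)\ge\rho\iff\text{the $K$ largest of the numbers }(r_i-\rho)_+e^{\lambda u_i}\text{ sum to at least }\rho .\tag{2}$$

This well-known equivalence shows that $R^*$ is nondecreasing in $u$, and that bisection on $\rho$ solves the static problem in polynomial time.

### 3.3 Assumptions

Section 4 needs only continuity of $F$. The hardness result uses the following conditions.

**Assumption 1.** *$F$ has a density $f$ of bounded variation, supported on an interval. In the interior of that interval, $f$ is positive and has finite one-sided derivatives.*

**Assumption 2.** *The function $I(v)=f(\bar F^{-1}(v))$, $v\in(0,1)$, is either concave near $0$ or regularly varying at $0$. The latter means that for some $\gamma$, $I(xv)/I(v)\to x^\gamma$ as $v\to0$ for every $x>0$.*

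Every log-concave density satisfies both, since $I'(v)$ equals $-f'/f$ at $\bar F^{-1}(v)$. So do the Student, Cauchy, Pareto, Fréchet and lognormal laws, and finite mixtures of normals.

**Assumption 3.** *Choice probabilities at rational utilities can be computed to within $2^{-m}$ in time polynomial in $m$ and the input length.*

This assumption only turns an oracle reduction into an ordinary one. It holds for normal, logistic, Laplace, uniform and (negated) exponential noise. For these laws, the integral in Eq.(1) can be truncated to an interval of polynomial length. The integrand is piecewise analytic, and each piece is bounded by $e^{O(|S|)}$ within complex distance one. Quadrature with polynomially many nodes therefore suffices.

## 4 Item-wise Optimism

Consider an *anchor* item with utility $s$ and revenue $1$. Let

$$W=\max\{\epsilon_0,\ s+\epsilon_1\},\qquad B=\mathbb 1\{s+\epsilon_1>\epsilon_0\},\qquad p(s)=\mathbb E B .$$

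Offered alone, the anchor earns $p(s)$. Now add an alternative with revenue $r$ and realized utility $z+Z$, where $Z$ is independent of $(\epsilon_0,\epsilon_1)$. Its choice probability and the resulting change in revenue are

$$\xi_s(z)=\mathbb P(z+Z>W),\qquad \phi_{s,r}(z)=\mathbb E\big[(r-B)\,\mathbb 1\{z+Z>W\}\big].\tag{3}$$

For an ordinary item, $Z$ has law $F$. Other choices of $Z$ will represent large groups of items. Under MNL, adding an ordinary item with $r=p(s)$ changes nothing. Under any other law it can help.

**Lemma 1.** *Suppose $F$ is continuous and not Gumbel. Let $Z$ be the constant $0$, a Gumbel variable, or a variable with law $F$. Then $\phi_{s,p(s)}(z)>0$ for some $s$ and $z$.*

**Theorem 1.** *Let $F$ be continuous. The optimal revenue $R^*(u)$ is nondecreasing in $u$ for all $N$, $K$ and $r$ if and only if $F$ is Gumbel. For every other $F$, monotonicity already fails with $N=K=2$.*

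For example, take the exponomial law $F(z)=\min\{e^z,1\}$, with $u_1=\log2$ and $r=(1,\frac23)$. At $u_2=0$, offering both items gives $(P_1,P_2)=(\frac23,\frac16)$, and $R^*=\frac{56}{72}$. At $u_2=\log2$, it gives $P_1=P_2=\frac{11}{24}$, and $R^*=\frac{55}{72}$. For large $u_2$ the seller drops item 2, and $R^*=\frac{54}{72}$.

### 4.1 Regret of Optimistic Policies

A *plug-in policy* forms utility estimates $\widetilde u_{ti}$, which are exact for items with zero features, and offers a maximizer of $R(\cdot,\widetilde u_t)$. Optimistic sampling [16] is one example. It draws $M$ independent Gaussian vectors $\widetilde\theta^{(j)}$ centered at the ridge-regularized maximum likelihood estimate, and sets $\widetilde u_{ti}=o_{ti}+\max_jx_{ti}^\top\widetilde\theta^{(j)}$.

**Theorem 2.** *Suppose $F$ is continuous and not Gumbel. There are $\Delta>0$ and a time-invariant instance with $N=K=2$ and $d=1$ such that the following holds. If a plug-in policy satisfies $\mathbb P(\widetilde u_{t2}<u_{t2})\le\delta_t$ for all $t$ when $\theta^*=0$, then for $\theta^*=-1$,*

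$$\mathcal R(T)\ge\Delta\sum_{t=1}^T\big(1-\delta_1-\dots-\delta_t\big)_+ .$$

*For optimistic sampling, the same bound holds with $\delta_t=2^{-M}$, whatever the sampling variance.*

Upper confidence bounds with $\sum_t\delta_t\le1/2$ thus give regret at least $\Delta T/2$, however they are constructed. Under MNL, policies of this kind achieve $\widetilde O(\sqrt T)$ regret [17]. The proofs are in Appendix A.

## 5 From Non-monotonicity to Hardness

Lemma 1 can be strengthened to give a cheap alternative a strictly best level of attractiveness.

**Lemma 2.** *Under the hypotheses of Lemma 1, there are $s$, $z_0$, $r\in(0,1)$ and $\beta>0$ such that $0<\xi_s(z_0)<1$ and*

$$\phi_{s,r}(z_0)-\phi_{s,r}(z)\ge\beta\,\big(\xi_s(z)-\xi_s(z_0)\big)^2\quad\text{for all }z.\tag{4}$$

We would like to split this alternative into items whose weights are the numbers of a Subset Sum instance. Outside MNL, however, items have no additive weights. We instead use many nearly identical items and hide the numbers in small shifts of their utilities.

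Take $\ell$ anchors with utility $s$ and revenue $1$, and let

$$\Pi=F\,F_s^{\ell},\qquad \Psi=(1-r)\,\ell\,F_s^{\ell-1}f_s\,F-r\,F_s^{\ell}f .\tag{5}$$

Add a set $J$ of *copies*, where copy $j$ has utility $u+\delta_j$ and revenue $r+\rho_j$. From here on, $u$ and $r$ are scalars. Subtracting $r$ from the revenue of every alternative, including the outside option, shows that the anchors together with $J$ earn

$$R(J)=r+\int\Psi\prod_{j\in J}F_{u+\delta_j}+\sum_{j\in J}\rho_jP_j(J),\tag{6}$$

where $P_j(J)$ is the probability that copy $j$ is chosen. With $j$ unperturbed copies, this equals $r+A_j$, where $A_j=\int F_u^j\,\Psi$.

Two conditions are needed. First, the best number of copies must be a prescribed large integer $k$. Second, once the $\rho_j$ cancel the first-order effect of the shifts, the remaining interaction must be negative. That interaction is

$$q=c_2-\frac{2c_1e_2}{e_1},\qquad\text{where}\quad c_i=\int F_u^{k-i}f_u^{\,i}\,\Psi,\quad e_i=\int F_u^{k-i}f_u^{\,i}\,\Pi .\tag{7}$$

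For Gumbel noise, $q$ is identically zero.

We call $(\ell,s,r,u)$ a *$k$-gadget with margin $\mu$* if $\ell\in\{1,k\}$, $|s|,|u|\le1/\mu$, $\mu\le r\le1-\mu$, and

$$e_1\ge\mu,\qquad q\le-\mu,\qquad A_k-A_j\ge\mu\quad\text{for all }0\le j\le2k,\ j\ne k .$$

## 6 Assortment Optimization beyond MNL

**Theorem 3.** *Suppose $F$ satisfies Assumptions 1 and 2 and is not Gumbel. There are a constant $k_0$ and a polynomial-time algorithm, with oracle access to the choice probabilities, that does the following. Given $n\ge k\ge k_0$ and integers $a_1,\dots,a_n$, it outputs a static problem with $N\le n+k$ items and capacity $K=2k$. Every $\varepsilon$-optimal assortment contains exactly $k$ of the items $1,\dots,n$, and these minimize $|\sum_{j\in J}a_j|$ over all $k$-subsets $J\subseteq[n]$. If $n\le2k$, the same holds with no capacity constraint.*

**Corollary 1.** *Let $F$ satisfy Assumptions 1–3. If $F$ is Gumbel, the static problem is solvable in polynomial time. Otherwise it is NP-hard, even with $K=N$. In that case, unless ETH fails, it cannot be solved in time $2^{o(N)}$ or $N^{o(K)}$, up to polynomial factors.*

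The next consequence needs no complexity assumption. It is a converse to the theorem of [21]. An assortment is *revenue-ordered* if it contains, along with each of its items, every item of higher revenue.

**Corollary 2.** *Let $F$ satisfy Assumptions 1 and 2. Every uncapacitated instance has a revenue-ordered optimal assortment if and only if $F$ is Gumbel.*

Theorem 3 rests on two lemmas. The first shows that a gadget computes the square of a subset sum.

**Lemma 3.** *Let Assumption 1 hold. Fix a $k$-gadget with $1/\mu=O^*(1)$ and shifts $|\delta_j|\le\eta$, where $\eta$ is below a suitable negative power of $k$. There are adjustments $\rho_j=O^*(\eta)$, each determined by the gadget and $\delta_j$, such that $R(J)=r+A_{|J|}+O^*(\eta)$ whenever $|J|\le2k$, and*

$$R(J)=r+A_k+\frac q2\Big(\sum_{j\in J}\delta_j\Big)^2+O^*(\eta^3)\qquad\text{whenever }|J|=k.\tag{8}$$

The second is the main technical step.

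**Lemma 4.** *Under the hypotheses of Theorem 3, there is an integer $C_0$ such that a $k$-gadget with margin $k^{-C_0}$ exists for every sufficiently large $k$.*

Its proof compares the spread of the maximum of $k$ noise terms with the spread of a single term.

- If the two are comparable, the copies act as one Gumbel alternative, and Lemma 2 gives the required curvature.
- If the maximum is more concentrated, as for probit and exponomial noise, the copies act as a deterministic alternative. Two applications of Chebyshev's association inequality then give $q<0$.
- If the maximum is more dispersed, the outside option acts as a deterministic threshold, and the limit can be computed explicitly.

The proofs are in Appendices B and C.

## 7 Discussions

We have shown that the two properties behind efficient MNL bandit algorithms single out Gumbel noise. No regular non-Gumbel law retains either of them, however close it is to a Gumbel law.

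The results have several limits. The hardness concerns optimization to exponentially small error. It cannot be strengthened to inverse-polynomial error across the class, because of the approximation scheme in [5]. In particular, it does not exclude efficient no-regret learning, and Theorem 2 excludes only one design for it. The i.i.d. assumption, which includes the outside option, is essential, since nested logit is tractable [11]. Finally, Theorem 3 does not cover unbounded densities or oscillating tails. We leave those laws open, along with the existence of a fully polynomial-time approximation scheme for probit.

# Appendices

## A Proofs of Theorems 1 and 2

### A.1 Proof of Lemma 1

Exchanging $\epsilon_0$ and $\epsilon_1$ and shifting all utilities by $s$ gives

$$\phi_{-s,p(-s)}(z-s)=-\phi_{s,p(s)}(z).$$

So if the lemma fails, then $\phi_{s,p(s)}(z)=0$ for all $s$ and $z$. We show that $F$ is then Gumbel.

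*The characteristic function of $Z$ has no real zeros.* This is clear for $Z=0$. For Gumbel $Z$, it holds because the Gamma function has no zeros.

If $Z$ has law $F$, the identity $\phi_{s,p(s)}\equiv0$ says that a third alternative does not change the odds between two others. That is, in any choice among three alternatives,

$$P_i\,p(u_j-u_i)=P_j\,p(u_i-u_j).$$

The function $L(s)=\log(p(s)/p(-s))$ is finite near $0$, by continuity. Suppose $L(s)$ and $L(s')$ are finite, and take utilities $(s+s',s',0)$. All three choice probabilities are then positive, so $L(s+s')=L(s)+L(s')$. Thus $L$ is finite everywhere, additive and continuous, and hence linear. It follows that $\epsilon_0-\epsilon_1$ is logistic. Its characteristic function has no zeros, and it is the squared modulus of that of $Z$.

*Deconvolution.* Define the finite signed measure

$$\nu_s(dz)=\mathbb E\big[(p(s)-B)\mathbb 1\{W\in dz\}\big]=p(s)\,F_s\,dF-(1-p(s))\,F\,dF_s .$$

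Its convolution with the law of $-Z$ has distribution function $\phi_{s,p(s)}\equiv0$. Taking Fourier transforms gives $\nu_s=0$. Let $g=-\log F$. Dividing by $FF_s$ and integrating over $(z,\infty)$ gives

$$p(s)\,g(z)=(1-p(s))\,g(z-s)\qquad\text{whenever }F(z)F(z-s)>0 .$$

The support has no finite right endpoint, since this identity would fail there for small $s>0$. Hence $g>0$, and on $\{F>0\}$ the increments of $\log g$ depend only on the difference of the arguments. Being continuous, $\log g$ is affine there, and its slope is negative because $g(\infty)=0$. Continuity of $F$ then forces $\{F>0\}=\mathbb R$. So $F$ is Gumbel. ∎

### A.2 Proof of Theorem 1

For Gumbel $F$, use Eq.(2). Otherwise, let $Z$ have law $F$, and take $s$ and $z=u_-$ from Lemma 1. Then $0<p(s)<1$, since otherwise $\phi_{s,p(s)}\equiv0$. Choose $r\in(0,p(s))$ so close to $p(s)$ that $\Delta:=\phi_{s,r}(u_-)>0$. As $z\to\infty$, we have $\phi_{s,r}(z)\to r-p(s)<0$. So there is $u_+>u_-$ with $\phi_{s,r}<0$ on $[u_+,\infty)$.

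Let item 1 be the anchor, and give item 2 revenue $r$. At $u_2=u_-$, we have $R^*\ge p(s)+\Delta$. At $u_2\ge u_+$, both $\{1,2\}$ and $\{2\}$ earn less than $p(s)$. So $\{1\}$ is the unique optimum, and $R^*=p(s)$. ∎

### A.3 Proof of Theorem 2

Use the same two items, with $x_1=0$, $o_1=s$ and $u_2=u_++(u_+-u_-)\theta^*$. A plug-in policy offers item 2 only if $\widetilde u_{t2}<u_+$. Let $T_2$ be the first round in which item 2 is offered. When $\theta^*=0$, a union bound gives $\mathbb P(T_2\le t)\le\delta_1+\dots+\delta_t$.

The feedback before round $T_2$ does not depend on $\theta^*$, so neither does the law of $T_2$. When $\theta^*=-1$, each round before $T_2$ has regret at least $\Delta$. Summing $\Delta\,\mathbb P(T_2>t)$ over $t$ proves the bound.

For optimistic sampling, the likelihood is constant until item 2 is offered, so the estimate is $0$. Offering item 2 then requires all $M$ samples to be negative. Hence $\mathbb P(T_2\le t)\le t2^{-M}$. ∎

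## B Proof of Theorem 3

### B.1 Finding a Gadget

Let $V$ be the total variation of $f$. Then $\|f\|_\infty\le V$, and

$$\|F_u-F_{u'}\|_\infty\le V|u-u'|,\qquad\|f_u-f_{u'}\|_1\le V|u-u'| .$$

The quantities $A_j$, $c_i$ and $e_i$ are built from integrals of products of $O(k)$ translates of $F$ and one to three translates of $f$. They are therefore Lipschitz in $(s,r,u)$ with constant $O^*(1)$. The same holds for $q$ on the region $e_1\ge k^{-C_0}/4$.

The oracle evaluates all of them to any number of bits in polynomial time. Indeed, $A_j$ and $e_1$ are linear combinations of choice probabilities. The numbers $c_1$, $c_2$ and $e_2$ are approximated by difference quotients of choice probabilities, with error $O^*(\text{step size})$, by the estimates in Appendix C.2.

By Lemma 4, a rational grid with $O^*(1)$ points contains a gadget with margin $k^{-C_0}/2$. Testing every grid point finds a gadget with margin $\mu=k^{-C_0}/4$.

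### B.2 Encoding the Integers

Let $\bar a=\max\{1,\max_j|a_j|\}$ and $\zeta=k^{-C_1}\bar a^{-3}$, where $C_1$ is a large integer depending on $F$. Use the $\ell$ anchors and $n$ copies, with $\delta_j=\zeta a_j$ and $\eta=\zeta\bar a$. Compute the $\rho_j$ of Lemma 3 to within $\eta^3$.

For large $C_1$, all copy revenues lie in $(0,1)$, and the first error term in Lemma 3 is at most $\mu/4$. Since $\eta^3=k^{-C_1}\zeta^2$, the error in Eq.(8) is at most $\mu\zeta^2/8$. Set $\varepsilon=\mu\zeta^2/8$.

Let $J^\circ$ be a $k$-subset that minimizes $|\sum a_j|$. Together with the anchors it is feasible, because $k+\ell\le2k$. Now let $S$ be any feasible assortment, and let $J=S\cap[n]$. Then $|J|\le2k$, either by the capacity or because $n\le2k$. Adding an anchor can only make a user switch to the highest revenue, so $S$ earns at most $R(J)$.

- If $|J|\ne k$, then $R(J)\le R(J^\circ)-\mu/2$.
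- If $|J|=k$ and $J$ is not a minimizer, then $(\sum_Ja_j)^2\ge(\sum_{J^\circ}a_j)^2+1$. By Eq.(8), $R(J)\le R(J^\circ)-\mu\zeta^2/4$.

In neither case is $S$ $\varepsilon$-optimal. ∎

### B.3 Proofs of the Corollaries

*Corollary 1.* The Gumbel case follows from Eq.(2). Given a Subset Sum instance $b_1,\dots,b_m$ with target $b_0$, let $k=\max\{m,k_0\}$. Use the numbers $a_j=kb_j-b_0$, followed by $k$ further numbers equal to $-b_0$. Some $k$-subset sums to zero exactly when the instance is solvable. Since $n=m+k\le2k$, no capacity is needed, and $N\le3k$. This proves NP-hardness.

Under ETH, Subset Sum has no $2^{o(m)}$-time algorithm, by sparsification [13] and the textbook reduction from 3-SAT. Under ETH, there is also no $n^{o(k)}$-time algorithm that decides whether $k$ of $n$ integers with $O(k\log n)$ bits sum to zero [18]. Theorem 3 transfers both bounds. ∎

*Corollary 2.* The Gumbel case is [21]. Otherwise, take $k$ even and $n=2k$, with half of the $a_j$ equal to $1$ and half equal to $-1$. This gives two groups of identical copies, and every $\varepsilon$-optimal assortment contains exactly half of each. If the groups have equal revenues, lower the revenue of one group by a sufficiently small amount. Optimal assortments of the new instance are $\varepsilon$-optimal for the old one. Hence each contains an item of the cheaper group and omits an item of the dearer group. ∎

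## C Proofs of Lemmas for Theorem 3

### C.1 Proof of Lemma 2

Take $s$ from Lemma 1, and write $p=p(s)\in(0,1)$ and $\xi=\xi_s$. For small $\beta<\min\{p,1-p\}$, the continuous function $\phi_{s,p}-\beta\xi(1-\xi)$ is positive somewhere. It tends to zero at $\pm\infty$ and vanishes wherever $\xi\in\{0,1\}$. So it has a maximizer $z_0$ with $\xi_0:=\xi(z_0)\in(0,1)$. Put $r=p-\beta(1-2\xi_0)\in(0,1)$. Eq.(4) follows from the identities

$$\phi_{s,r}=\phi_{s,p}+(r-p)\xi,\qquad \xi(1-\xi)-\xi_0(1-\xi_0)=(1-2\xi_0)(\xi-\xi_0)-(\xi-\xi_0)^2 .\qquad∎$$

### C.2 Proof of Lemma 3

Let $D_j=F_{u+\delta_j}-F_u$. We have

$$\|D_j\|_\infty\le V\eta,\qquad\|D_j+\delta_jf_u\|_1\le V\eta^2,\qquad\|\Psi\|_1\le1,\qquad\|\Psi\|_\infty=O^*(1).$$

Consequently,

$$\chi_j:=\int F_u^{k-1}D_j\Psi=-c_1\delta_j+O^*(\eta^2),\qquad \pi_j:=\int F_u^{k-1}f_{u+\delta_j}\Pi=e_1+O^*(\eta).$$

Both are linear combinations of choice probabilities. Define

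$$\rho_j=\frac{q\delta_j^2/2-\chi_j}{\pi_j}=\frac{c_1}{e_1}\delta_j+O^*(\eta^2).\tag{9}$$

The first claim now follows from Eq.(6).

For the second, let $|J|=k$. We have

$$D_jD_l-\delta_j\delta_lf_u^2=D_l(D_j+\delta_jf_u)-\delta_jf_u(D_l+\delta_lf_u),$$

which has $L^1$ norm $O(\eta^3)$. Expanding the products of the factors $F_u+D_j$ gives

$$\int\Psi\prod_{j\in J}F_{u+\delta_j}=A_k+\sum_{j\in J}\chi_j+c_2\sum_{j<l}\delta_j\delta_l+O^*(\eta^3),$$

$$P_j(J)=\int f_{u+\delta_j}\,\Pi\prod_{l\ne j}(F_u+D_l)=\pi_j-e_2\sum_{l\ne j}\delta_l+O^*(\eta^2),$$

where all indices range over $J$. By Eq.(9),

$$\sum_{j\in J}\rho_jP_j(J)=\sum_{j\in J}\Big(\frac q2\delta_j^2-\chi_j\Big)-\frac{2c_1e_2}{e_1}\sum_{j<l}\delta_j\delta_l+O^*(\eta^3).$$

Substituting in Eq.(6) gives Eq.(8). ∎

### C.3 Proof of Lemma 4

**Step 1: Tail limits.** There are $v_0>0$, $C$ and $\gamma_1\le\gamma_2$ such that

$$C^{-1}\min\{x^{\gamma_1},x^{\gamma_2}\}\le\frac{I(xv)}{I(v)}\le C\max\{x^{\gamma_1},x^{\gamma_2}\}\qquad\text{for }v,\,xv\in(0,v_0].\tag{10}$$

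If $I$ is regularly varying with index $\gamma$, then $\gamma\ge0$ because $f$ is bounded. Eq.(10) is then Potter's bound with exponents $\gamma\mp1/8$ [7, Theorem 1.5.6]. If $I$ is concave on $(0,2v_0]$, then $v/v'\le I(v)/I(v')\le2$ for $v<v'\le v_0$, so we take $\gamma_1=0$ and $\gamma_2=1$. In both cases $I(v)=\Omega(v^{\gamma_2})$.

Let

$$H_k(x)=\frac{I(x/k)}{I(1/k)},\qquad w_k=\frac1{kI(1/k)}\ge\frac1{kV}.$$

It suffices to show that every infinite set of values of $k$ has a subsequence along which the required gadgets eventually exist, with $C_0$ depending only on $F$. We may thus assume that $w_k\to w\in[0,\infty]$, and that $H_k\to H>0$ locally uniformly on $(0,\infty)$. The latter uses [7, Theorem 1.5.2] or the compactness of locally bounded concave functions.

Under regular variation, $w_k=k^{\gamma-1+o(1)}$. Under concavity, $I(v)/v$ is nonincreasing near $0$. Hence there are three cases.

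- **Case A:** $0<w<\infty$. Then $H(x)=x$ and $\gamma_1\ge0$.
- **Case B:** $w=0$. Then $H$ is concave and $-1/8\le\gamma_1\le\gamma_2\le9/8$.
- **Case C:** $w=\infty$. Then $H(x)=x^\gamma$ with $\gamma\ge1$, and $\gamma_1\ge0$.

**Step 2: Change of variables.** Given $z_0$ and $\tau>0$, put $u=z_0-\bar F^{-1}(\tau/k)$ and $x=k\bar F(z-u)$. For $0<x<k$,

$$F_u(z)=1-\frac xk,\qquad f_u(z)=I(1/k)H_k(x),\qquad z=z_0+w_ky_k(x),\quad y_k(x):=\int_x^\tau\frac{dx'}{H_k(x')}.\tag{11}$$

Set $H_k(0)=H_k(k)=0$. For a normalizer $\sigma_k>0$, let $m_k$ be the image of the signed measure $\sigma_k^{-1}\Psi(z)\,dz$ under $z\mapsto x$. Then

$$\begin{aligned}
A_{j+1}-A_j&=-\frac{\sigma_k}{k}\int\Big(1-\frac xk\Big)^jx\,dm_k,\\
A_{j+1}-2A_j+A_{j-1}&=\frac{\sigma_k}{k^2}\int\Big(1-\frac xk\Big)^{j-1}x^2\,dm_k,\\
c_i&=\sigma_kI(1/k)^i\int\Big(1-\frac xk\Big)^{k-i}H_k^i\,dm_k,\\
e_i&=\frac{I(1/k)^{i-1}}k\int_0^k\Big(1-\frac xk\Big)^{k-i}H_k^{i-1}\,\Pi\,dx .
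\end{aligned}\tag{12}$$

We always take $\sigma_k=\Omega(k^{-2})$. When $j/k$ is bounded away from zero, the range $x>v_0k$ therefore contributes an exponentially small amount to these integrals. On the remaining range we use Eq.(10) and $(1-x/k)^j\le e^{-jx/k}$.

**Step 3: A criterion.** In each case, one of $\tau$ and $r$ is a *free parameter*. We will find a signed measure $m$ and a nonzero function $\Pi_\infty\ge0$ with the following property. Whenever $j/k\to t\in(0,2]$ and the free parameter converges, each integral in Eq.(12) converges. Its limit is obtained by replacing $(1-x/k)^j$, $H_k$, $m_k$ and $\Pi$ by $e^{-tx}$, $H$, $m$ and $\Pi_\infty$. Define

$$\alpha(t)=-\int xe^{-tx}\,dm,\qquad \bar H=\frac{\int e^{-x}H\,\Pi_\infty\,dx}{\int e^{-x}\,\Pi_\infty\,dx},\qquad q_\infty=\int e^{-x}\big(H^2-2\bar HH\big)\,dm .$$

The normalized first and second differences of $A_j$ then converge to $\alpha(t)$ and $\alpha'(t)$, uniformly on compact subsets of $(0,2]$. Also, $q/(\sigma_kI(1/k)^2)\to q_\infty$. At a suitable limiting value of the free parameter, we will verify four conditions.

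- **(G1)** $\alpha(1)=0$, $\alpha'(1)<0$, and $\int_t^1\alpha>0$ for all $t\in(0,2]\setminus\{1\}$.
- **(G2)** Arbitrarily small changes of the free parameter give $\alpha(1)$ either sign.
- **(G3)** For some $t_0>0$ and all large $k$, $A_k-A_j\ge t_0\sigma_k$ whenever $j\le t_0k$.
- **(G4)** $q_\infty<0$.

These imply the lemma. By (G2) and the intermediate value theorem, we can choose values of the free parameter that converge to its limiting value and give $A_{k-1}=A_{k+1}$. By (G1), the second differences are $-\Omega(\sigma_k/k^2)$ on some window $|j-k|\le t_1k$. Hence $A_k-A_j=\Omega(\sigma_k/k^2)$ for all $j\ne k$ in this window. For the other $j\in[t_0k,2k]$, summing first differences gives

$$\frac{A_k-A_j}{\sigma_k}=\int_{j/k}^1\alpha+o(1)=\Omega(1).$$

Condition (G3) covers the remaining $j$.

Thus all gaps are $\Omega(k^{-4})$. Moreover, $-q=\Omega(k^{-2-2\gamma_2})$ and $e_1=\Omega(1/k)$. Since $(\bar F^{-1})'=-1/I$, we have $|u|=O(k^{\gamma_2})$. In all cases below, $s$ is fixed or equals $u$, and $r$ converges to a point of $(0,1)$. So $C_0=\lceil5+2\gamma_2\rceil$ works.

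We will use one observation twice. Suppose that $\alpha(1)=0$, and that $m$ is a nonzero positive measure on $(0,\tau)$ and is negative on $[\tau,\infty)$. Then

$$\alpha(t)=-\int xe^{-x}\big(e^{(1-t)x}-e^{(1-t)\tau}\big)\,dm,\qquad\alpha'(1)=\int xe^{-x}(x-\tau)\,dm.\tag{13}$$

So $\alpha(t)$ has the sign of $1-t$, and $\alpha'(1)<0$. This gives (G1).

**Step 4: Case A.** Apply Lemma 2 with $\mathbb P(Z\le z)=\exp(-e^{-z/w})$ to obtain $s$, $r$ and $z_0$. Take $\ell=1$ and $\sigma_k=1$. The free parameter is $\tau$, with limiting value $1$.

By Eq.(11), $x\to\tau e^{-(z-z_0)/w}$ for each fixed $z$. The function $\Psi$ is fixed and integrable, and the integrands against $m_k$ are uniformly bounded because $\gamma_1\ge0$. Dominated convergence therefore applies. The limit $m$ is the image of $\Psi\,dz$ under this limiting map, and $\Pi_\infty(x)=\Pi(z_0+w\log(\tau/x))$.

It also follows that $A_j\to a(t):=\int e^{-tx}dm$ whenever $j/k\to t\in[0,2]$, and $a'=\alpha$. As a function of $z$, $e^{-tx}$ is the distribution function of $Z+z_0+w\log(t\tau)$. Hence

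$$r+a(t)=p(s)+\phi_{s,r}\big(z_0+w\log(t\tau)\big).$$

At $\tau=1$, Eq.(4) gives

$$a(1)-a(t)\ge\beta\big(\xi_s(z_0+w\log t)-\xi_s(z_0)\big)^2 .$$

Since $\xi_s'>0$, this proves (G1). It also gives $a(0)<a(1)$, which proves (G3). Changing $\tau$ replaces $a(t)$ by $a(\tau t)$, so (G2) follows from $\alpha'(1)<0$. Finally, $H(x)=x$ gives $q_\infty=\alpha'(1)+2\bar H\alpha(1)<0$.

**Step 5: Case B.** Take $\ell=1$ and apply Lemma 2 with $Z=0$. Write $\phi=\phi_{s,r}$. Then $\xi_s=\Pi$, and $\phi'=-\Psi$ almost everywhere.

*Local behavior at $z_0$.* After possibly changing $r$, there are $\nu\in\{0,1\}$ and $b_+,b_-,\beta'>0$ such that

$$\Psi(z_0+y)\sim\psi_0(y):=\pm b_\pm|y|^\nu\ \text{ as }y\to0^\pm,\qquad \phi(z_0)-\phi(z_0+y)\ge\beta'\min\{1,|y|^{\nu+1}\}\ \text{ for all }y.\tag{14}$$

To see this, recall that $0<\Pi(z_0)<1$. So $F(z_0)$ and $F(z_0-s)$ are both positive, and at least one is below $1$. By Assumption 1, $\Pi'$ is bounded away from zero near $z_0$. Thus $|\Pi(z_0+y)-\Pi(z_0)|=\Omega(\min\{1,|y|\})$. There are three possibilities.

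- Suppose both values are below $1$. Then $\Psi$ is continuous at $z_0$ and has one-sided derivatives there. Eq.(4) forces $\Psi(z_0)=0$ and makes both derivatives positive. This gives Eq.(14) with $\nu=1$.
- Suppose $F(z_0-s)=1$. Then $\phi(z)-\phi(z_0)=r(\Pi(z)-\Pi(z_0))$ for $z>z_0$, which contradicts Eq.(4).
- Suppose $F(z_0)=1$. Then $\phi(z_0)-\phi(z)=(1-r)(\Pi(z)-\Pi(z_0))$ for $z>z_0$. Replace $r$ by $r'=(1+r)/2$, which adds $(1-r')\Pi$ to $\phi$. Afterwards, $\phi(z_0)-\phi(z)\ge(1-r')|\Pi(z)-\Pi(z_0)|$ for all $z$. Since $f$ has bounded variation, $\Psi$ has one-sided limits at $z_0$. This gives Eq.(14) with $\nu=0$.

As $\Psi$ is bounded, we also have $|\Psi(z_0+y)|=O(|y|^\nu)$ uniformly in $y$.

*The limit.* Take $\sigma_k=w_k^{\nu+1}$, with free parameter $\tau$. On $(0,k)$, the measure $m_k$ has density $w_k^{-\nu}\Psi(z_0+w_ky_k)/H_k$. An atom at $0$ does not affect Eq.(12). By Eq.(10), each of $|y_k|$, $H_k$ and $x/H_k$ is $O(x^{-1/8})$ near $0$ and polynomially bounded in $x$ on $[1,v_0k]$, uniformly in $k$. Dominated convergence gives

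$$dm=\frac{\psi(x)}{H(x)}\,dx,\qquad\psi(x)=\psi_0\Big(\int_x^\tau\frac{dx'}{H(x')}\Big),\qquad\Pi_\infty\equiv\Pi(z_0).$$

The function $\psi$ is nonincreasing, positive for $x<\tau$ and negative for $x>\tau$. Let $X$ be a standard exponential variable, and evaluate $H$ and $\psi$ at $X$. Then

$$\alpha(1)=-\mathbb E\big[(X/H)\,\psi\big],\qquad q_\infty=\mathbb E[H\psi]-2\,\mathbb E[H]\,\mathbb E[\psi].$$

*(G1) and (G2).* The expectation $\mathbb E[(X/H)\psi]$ is continuous and strictly increasing in $\tau$. By monotone convergence, it is negative for small $\tau$ and positive for large $\tau$. Take its root as the limiting value of $\tau$. Then (G2) holds, and Eq.(13) gives (G1).

*(G4).* Since $H$ is positive and concave on $(0,\infty)$, both $H$ and $x/H$ are nondecreasing. Chebyshev's association inequality gives

$$0=\mathbb E[(X/H)\psi]\le\mathbb E[X/H]\,\mathbb E[\psi],\qquad\mathbb E[H\psi]\le\mathbb E[H]\,\mathbb E[\psi].$$

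Therefore $q_\infty\le-\mathbb E[H]\,\mathbb E[\psi]\le0$. As $\psi$ is not constant, the first association inequality is strict unless $x/H$ is constant. The second is strict unless $H$ is constant. These two functions cannot both be constant, so $q_\infty<0$.

*(G3).* Let $Y_j$ be the largest realized utility among $j$ copies, with $Y_0=-\infty$. Then $r+A_j=p(s)+\mathbb E\phi(Y_j)$. Hence $A_k-A_j=\Lambda_j-\Lambda_k$, where $\Lambda_j=\mathbb E[\phi(z_0)-\phi(Y_j)]$.

The variable $k\bar F(Y_k-u)$ has density $(1-x/k)^{k-1}$. Also, $\phi(z_0)-\phi(z_0+y)=O(\min\{1,|y|^{\nu+1}\})$. The bounds on $y_k$ above therefore give $\Lambda_k\le C'\sigma_k$ for some constant $C'>0$.

Since $H(x)\le x$ for $x\ge1$, we can choose $L>\tau$ with $\beta'\big(\int_\tau^Ldx/H\big)^{\nu+1}>4C'$. If $j\le k/(2L)$, then

$$\mathbb P\big(Y_j\le z_0+w_ky_k(L)\big)=(1-L/k)^j\ge\tfrac12 .$$

By Eq.(14), $\Lambda_j\ge2C'\sigma_k$ for large $k$. This proves (G3).

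**Step 6: Case C.** Take $\ell=k$, $s=u$, $z_0=0$ and $\sigma_k=1$. Here $\tau$ is a large constant, and $r$ is the free parameter. By Eq.(5),

$$\Psi\,dz=(1-r)\Big(1-\frac xk\Big)^{k-1}F(z)\,|dx|-r\Big(1-\frac xk\Big)^kf(z)\,dz .$$

Since $w_k\to\infty$, Eq.(11) shows that $x\to\tau$ for each fixed $z$. It also shows that $F(z)\to\mathbb 1\{x<\tau\}$ for each fixed $x\ne\tau$. Apply dominated convergence in $x$ to the first term and in $z$ to the second. This gives

$$dm=(1-r)e^{-x}\mathbb 1\{x<\tau\}\,dx-re^{-\tau}\,\mathrm{Dirac}_\tau,\qquad\Pi_\infty(x)=e^{-x}\mathbb 1\{x<\tau\}.$$

As in Case A, $A_j\to a(t)=\int e^{-tx}dm$ whenever $j/k\to t\in[0,2]$. We have

$$\alpha(1)=r\tau e^{-2\tau}-(1-r)\int_0^\tau xe^{-2x}\,dx .$$

This is strictly increasing in $r$ and has a root in $(0,1)$, which we take as the limiting value. So (G2) holds. Eq.(13) gives (G1) and $a(0)<a(1)$, which proves (G3). At the root,

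$$\frac{q_\infty}{re^{-2\tau}}=\tau\,\frac{\int_0^\tau e^{-2x}\big(x^{2\gamma}-2\bar Hx^\gamma\big)\,dx}{\int_0^\tau xe^{-2x}\,dx}+2\bar H\tau^\gamma-\tau^{2\gamma},\qquad\bar H=\frac{\int_0^\tau x^\gamma e^{-2x}\,dx}{\int_0^\tau e^{-2x}\,dx}.$$

As $\tau\to\infty$, the right side of the first identity is $-\tau^{2\gamma}+O(\tau^\gamma)$, because $\gamma\ge1$. A sufficiently large $\tau$ therefore gives (G4). ∎
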